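\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\cA}{\mathcal{A}}

\title{Short Proofs for Dynamic Fair Division\\ with General Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players with additive, nonatomic valuations arrive one at a time to share a divisible resource, and at each arrival only one earlier player may be asked to give something back. Li, Li and Li (2018) proved that an $O(\log n)$-proportional allocation can be maintained for $n$ players. We give a proof that consists of one count and one product estimate. A second short argument, with a barrier potential, replaces $O(\log n)$ by $8$, and this also implies their $O(n)$ bound for envy-freeness. We show that a deterministic algorithm whose allocation is never empty cannot be better than $n/2$-envy-free, which improves their $\Omega(n/\log n)$ bound. Finally, we shorten the proofs of their $\Theta(\log n)$ bound for uniform valuations with demands, where $n$ is known in advance.
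\end{abstract}

\section{Introduction}

The fair division problem, posed by Steinhaus \cite{steinhaus}, asks how to share a divisible resource among $n$ players who disagree about the worth of its parts. The two standard goals are \emph{proportionality}, under which everyone receives a $1/n$ share by his own measure, and \emph{envy-freeness}, under which nobody prefers someone else's piece.

When the players arrive over time, these goals require taking resource back \cite{walsh}. Fink's protocol \cite{fink} stays exactly proportional by letting each newcomer take a slice from every earlier player. Friedman, Psomas and Vardi \cite{fpv} asked what can be done for a homogeneous resource if only a few players may be disturbed. Li, Li and Li \cite{lll} took up this question for heterogeneous valuations and \emph{1-recallable} algorithms, which disturb at most one player per arrival. Their first theorem, our main subject, says that some 1-recallable algorithm is $O(\log n)$-proportional.

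\paragraph{Our Model and Results.}
We work in the arrival-only model in which the theorems of \cite{lll} are stated. Algorithms are deterministic, and general valuations are additive and nonatomic.

The only earlier proof of the $O(\log n)$ bound that we know is the original one. At the $i$th arrival, its algorithm splits every piece into $\lfloor 2i(3+\ln i)\rfloor$ parts and offers bundles whose sizes depend on the owners' current values. The analysis finds the newcomer's worst valuation, ranks the earlier players by how recently their pieces changed, and estimates a sum of rounded fractions inside an induction.

Theorem~\ref{thm:log} needs none of these steps. A player who has lost $r$ slices cuts his piece into $L(r+1)$ equal slices, where $L$ is logarithmic, and the newcomer takes one slice. Each arrival causes one loss, so there are few slices and the best one is valuable. A player's successive losses are the fractions $1/L,1/(2L),1/(3L),\dots$, so he keeps enough. That is the entire argument.

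Theorem~\ref{thm:const} changes only the numbers of slices and obtains an $8$-proportional algorithm. At every time $i$, this algorithm also beats the explicit ratio $2(3+\ln i)$ found in the proof in \cite{lll}. It is automatically $8n$-envy-free, so one algorithm gives both asymptotic upper bounds of \cite{lll} for general valuations. Neither of our two algorithms needs to know $n$.

Theorem~\ref{thm:envy} shows by a short induction that an algorithm whose allocation is never empty cannot be better than $n/2$-envy-free, even for piecewise uniform valuations. Thus the two logarithmic gaps left in \cite{lll} are closed. Section~\ref{sec:ud} treats the two remaining theorems of \cite{lll}, on uniform valuations with demands and known $n$. There the upper bound turns out to need no recall at all.

\paragraph{Additional Related Work.}
Cutting into equal slices for a newcomer to choose from goes back to Fink \cite{fink}. Letting the newcomer take a single slice overall is the idea of the envy-freeness algorithm of \cite{lll}, in which everybody cuts $i$ slices at the $i$th arrival. What we add is the choice of different numbers of slices for different players.

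The proof of Theorem~\ref{thm:const} is a scalar adaptation of the upper barrier argument of Batson, Spielman and Srivastava \cite{bss}, although it uses none of their results. Reciprocal potentials also appear in the online allocation of indivisible goods to a fixed set of players; see Neoh and Teh \cite{nt}. Both of our lower bounds build on the adversaries of \cite{lll}. For a homogeneous resource, the trade-off between fairness and disruptions is studied further by Vardi, Psomas and Friedman \cite{vpf} and, with weights, by Im, Moseley, Munagala and Pruhs \cite{immp}.

\section{Preliminaries}

\paragraph{Fair Division Problem.}
The resource is $[0,1]$, a piece is a measurable subset, and $|X|$ is the length of $X$. A \emph{general valuation} $v_j$ is a nonatomic measure, normalized so that $v_j([0,1])=1$. Nonatomicity is used only to let a player cut a piece into any given number of slices that he values equally, an operation that \cite{lll} also assumes. A valuation is \emph{piecewise uniform} if $v_j(X)=|X\cap I_j|/|I_j|$ for some set $I_j$ of positive length, and \emph{uniform} if $I_j=[0,1]$.

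\paragraph{Dynamic Fair Division Problem.}
At most $n$ players arrive, in the order $1,2,\dots$, and each reveals his valuation on arrival. The algorithm may use the bound $n$. \emph{Time $i$} is the moment just after player $i$ has been served. The players then hold disjoint pieces $A^i_1,\dots,A^i_i$, which need not cover the resource. An algorithm is \emph{1-recallable} if at every time $i$ we have $A^i_j\subseteq A^{i-1}_j$ for all $j<i$, with equality for all but at most one $j$. It is \emph{$\sigma$-proportional}, or respectively \emph{$\xi$-envy-free}, if on every input
\[
v_j(A^i_j)\ge \frac1{\sigma i},\qquad\text{or respectively}\qquad
v_j(A^i_j)\ge \frac{v_j(A^i_l)}{\xi},
\qquad\text{for all } j,l\le i\le n .
\]
We call an algorithm \emph{never empty} if, on every input and at every time, some player holds a piece of positive length.

\paragraph{Remark.}
Our upper bounds allow departures, provided that the benchmark counts everyone who has arrived so far. The algorithm simply continues to simulate the players who have left.

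\section{Dynamic Fair Division with General Valuations}

Both of our algorithms follow the scheme below. They differ only in the integers $K_j$, which are chosen afresh at each arrival.

\begin{algorithm}[htbp]
\caption{The 1-recallable slicing scheme}
\label{alg:slice}
\begin{algorithmic}[1]
\STATE Player $1$ receives $[0,1]$.
\FOR{each arriving player $i\ge2$}
\STATE Every player $j<i$ cuts his piece into $K_j$ slices of equal $v_j$-value.
\STATE Player $i$ takes one slice of largest $v_i$-value among all these slices.
\STATE All other slices stay with their owners.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The slices always partition $[0,1]$, so the newcomer receives value at least $1/\sum_{j<i}K_j$. If the chosen slice belongs to $j$, then $j$'s value is multiplied by $1-1/K_j$. Nobody else is affected.

Let $H_j=1+\frac12+\dots+\frac1j$ and $L_j=\lceil 2H_j\rceil$. Algorithm $\cA_{\mathrm{count}}$ is Algorithm~\ref{alg:slice} with
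\[
K_j=L_j\,(r_j+1),\qquad\text{where $r_j$ is the number of slices that player $j$ has lost so far.}
\]

\begin{theorem}\label{thm:log}
For general valuations, the 1-recallable algorithm $\cA_{\mathrm{count}}$ guarantees $v_j(A^i_j)\ge 1/(4iL_j)$ for all $j\le i$. In particular, it is $O(\log n)$-proportional for $n$ players.
\end{theorem}

\begin{proof}
When player $j\ge2$ arrives, the $j-1$ earlier players have lost $j-2$ slices in total. As $L_1\le L_2\le\cdots$, they cut at most $L_j(2j-3)$ slices. Hence $v_j(A^j_j)\ge 1/(2jL_j)$, and this holds for $j=1$ too.

The $s$th loss of player $j$ multiplies his value by $1-1/(sL_j)$, and he suffers fewer than $i$ losses by time $i$. Therefore
\[
\frac{v_j(A^i_j)}{v_j(A^j_j)}
\;\ge\;\prod_{s=1}^{j}\Bigl(1-\frac1{sL_j}\Bigr)\prod_{s=j+1}^{i}\Bigl(1-\frac1s\Bigr)
\;\ge\;\Bigl(1-\frac{H_j}{L_j}\Bigr)\frac ji
\;\ge\;\frac{j}{2i}.
\]
Multiplying the two bounds gives $v_j(A^i_j)\ge1/(4iL_j)$, and $4L_j\le 8\ln n+12$.
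\end{proof}

This completes the proof of \cite[Theorem 1]{lll}. To remove the logarithm, we let a player cut more finely when his value is close to the target $1/(8i)$. Closeness is measured by the decreasing function
\[
\varphi(y)=1+\frac1{y-1}\qquad(y>1).
\]
Algorithm $\cA_{\mathrm{bar}}$ is Algorithm~\ref{alg:slice} with the following choice at the arrival of player $i$:
\[
q_j=\varphi\bigl(8i\,v_j(A^{i-1}_j)\bigr),\qquad
w_j=q_j(q_j-1),\qquad
W=\sum_{j<i}w_j,\qquad
K_j=\Bigl\lceil q_j+\frac{i\,w_j}{W}\Bigr\rceil .
\]

\begin{theorem}\label{thm:const}
For general valuations, the 1-recallable algorithm $\cA_{\mathrm{bar}}$ is well defined and $8$-proportional. Consequently, it is $8n$-envy-free for $n$ players.
\end{theorem}

\begin{proof}
Let $y>1$, $q=\varphi(y)$ and $K>0$. Since $y=q/(q-1)$, we have $(1-\frac1K)y-1=\frac{K-q}{K(q-1)}$. So $(1-\frac1K)y>1$ if and only if $K>q$, and in that case
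\begin{equation}\label{eq:id}
\varphi\Bigl(\bigl(1-\tfrac1K\bigr)y\Bigr)=q+\frac{q(q-1)}{K-q}.
\end{equation}
We prove by induction on $i$ that
\begin{equation}\label{eq:inv}
8i\,v_j(A^i_j)>1\ \text{ for all } j\le i,
\qquad\text{and}\qquad
\sum_{j\le i}\varphi\bigl(8i\,v_j(A^i_j)\bigr)\le 2i .
\end{equation}
This holds for $i=1$, because $\varphi(8)=8/7$. Let $i\ge2$ and put $y_j=8i\,v_j(A^{i-1}_j)$ for $j<i$. The induction hypothesis gives $(1-\frac1i)y_j>1$, so $q_j=\varphi(y_j)$ is defined and $w_j>0$. By \eqref{eq:id} with $K=i$, it also gives
\begin{equation}\label{eq:slack}
2(i-1)\;\ge\;\sum_{j<i}\Bigl(q_j+\frac{w_j}{i-q_j}\Bigr)\;\ge\;\sum_{j<i}q_j+\frac Wi .
\end{equation}

Suppose that the newcomer takes his slice from player $j$. Since $K_j-q_j\ge iw_j/W>0$, we have $8i\,v_j(A^i_j)=(1-1/K_j)y_j>1$. By \eqref{eq:id} with $K=K_j$, the term of player $j$ in \eqref{eq:inv} is at most $q_j+W/i$. Every other earlier player $l$ still has $8i\,v_l(A^i_l)=y_l>1$ and contributes $q_l$. By \eqref{eq:slack}, the earlier players together contribute at most $2(i-1)$.

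The number of slices is at most $\sum_{j<i}q_j+i+(i-1)<4i$. Hence $8i\,v_i(A^i_i)\ge2$, and the newcomer contributes at most $\varphi(2)=2$. This proves \eqref{eq:inv}, and with it $8$-proportionality. The envy bound follows because no piece is worth more than $1$ to any player.
\end{proof}

\paragraph{Remark.}
The proof in \cite{lll} gives the proportionality ratio $2(3+\ln i)$ at time $i$, which exceeds $8$ for $i\ge3$. Algorithm $\cA_{\mathrm{bar}}$ has ratio $1$ at time $1$. At time $2$ it uses $K_1=4$ and has ratio at most $2$. So it improves on that bound at every time. For envy alone, the separate algorithm of \cite{lll} has the better constant, with ratio $n$ in place of $8n$.

\medskip
We now show that linear envy is unavoidable. As in \cite{lll}, each newcomer will want only the piece of one earlier player. The adversary there always targets player $1$, whereas ours targets a player who is already very envious.

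\begin{theorem}\label{thm:envy}
Let $n\ge2$. If a deterministic, never empty, 1-recallable algorithm is $\xi$-envy-free for $n$ players with piecewise uniform valuations, then $\xi\ge n/2$.
\end{theorem}

\begin{proof}
We choose the valuations so that at each time $i=2,\dots,n$ there is a pair $(a,b)$ of distinct players with
\begin{equation}\label{eq:envy}
v_a(A^i_b)>0\qquad\text{and}\qquad v_a(A^i_b)\ge \frac i2\,v_a(A^i_a).
\end{equation}
By $\xi$-envy-freeness, \eqref{eq:envy} forces $v_a(A^i_a)>0$ and $\xi\ge i/2$.

Make the first two players uniform. At time $2$, let $b$ hold a longest piece and let $a$ be the other player. Then \eqref{eq:envy} holds, since the algorithm is never empty.

Given $(a,b)$ at time $i<n$, let player $c=i+1$ have the piecewise uniform valuation $v_c(X)=v_a(X\cap A^i_a)/v_a(A^i_a)$. Put $\alpha=v_c(A^{i+1}_a)$, so that
\[
v_a(A^{i+1}_a)=\alpha\,v_a(A^i_a)\qquad\text{and}\qquad v_c(A^{i+1}_c)\le1-\alpha .
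\]
If $\alpha\le i/(i+1)$, then $a$ was the recalled player. The piece of $b$ is therefore unchanged, and $(a,b)$ satisfies \eqref{eq:envy} at time $i+1$. Otherwise $\alpha>i(1-\alpha)\ge\frac{i+1}2\,v_c(A^{i+1}_c)$, and $(c,a)$ satisfies it.
\end{proof}

\paragraph{Remark.}
The corresponding statement in \cite{lll} excludes the empty algorithm, and its proof takes this to mean that the allocation is nonempty at every time. We have made that reading explicit. Some such hypothesis is needed: an algorithm could give everything to player $1$, recall all of it at time $2$ and allocate nothing afterwards, and it would be exactly envy-free.

\section{Uniform Valuations with Demands}\label{sec:ud}

In this section player $j$ has a demand $d_j\in(0,1]$ and the valuation $v_j(X)=\min\{|X|/d_j,1\}$. Write $S_i=d_1+\dots+d_i$, with $S_0=0$, and $D_i=\max\{S_i,1\}$. Following \cite{lll}, an algorithm is \emph{$\eta$-fair} if it always guarantees $v_j(A^i_j)\ge1/(\eta D_i)$ for all $j\le i$.

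The $O(\log n)$-fair algorithm of \cite{lll} sorts the demands into dyadic classes and runs a recall procedure within each class. Neither step is needed. Let $\eta=1+\ln n$. Algorithm $\cA_{\mathrm{dem}}$ gives player $i$ the next unallocated interval of length $d_i/(\eta D_i)$ and never changes it.

\begin{theorem}\label{thm:udup}
For at most $n$ players with uniform valuations with demands, where $n$ is known, $\cA_{\mathrm{dem}}$ is feasible, makes no recall, and is $(1+\ln n)$-fair.
\end{theorem}

\begin{proof}
At time $i\ge j$, player $j$ has value $1/(\eta D_j)\ge1/(\eta D_i)$. The intervals fit into $[0,1]$ because
\[
\sum_i\frac{d_i}{D_i}\le\sum_i\int_{S_{i-1}}^{S_i}\frac{dt}{\max\{t,1\}}
\le\int_0^n\frac{dt}{\max\{t,1\}}=\eta .\qedhere
\]
\end{proof}

The matching lower bound uses the instance of \cite{lll}, up to scaling. The calculation becomes shorter if fairness is invoked only at the end of each round.

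\begin{theorem}\label{thm:udlow}
Let $n\ge2$. If a 1-recallable algorithm is $\eta$-fair for at most $n$ players with uniform valuations with demands, then $\eta\ge\frac13\log_8(n/2)$.
\end{theorem}

\begin{proof}
Let $m=\lfloor\log_8(n/2)\rfloor$. In round $k=0,\dots,m$, there arrive $N_k=8^m/4^k$ players, each of demand $8^{k-m}$. This makes fewer than $n$ players in all, and round $k$ has total demand $2^k$.

At the end of round $k$ the demands so far sum to $2^{k+1}-1$. So each player of that round then holds length at least $8^{k-m}/(2^{k+1}\eta)=1/(2\eta N_k)$. Fewer than $N_k/3$ players arrive later, so at least $2N_k/3$ of these pieces never change again. In the final allocation, each of the $m+1$ rounds therefore occupies length at least $1/(3\eta)$. Hence $\eta\ge(m+1)/3$.
\end{proof}

\section{Conclusion and Future Directions}

For additive nonatomic valuations and one recall per arrival, logarithmic proportionality follows from counting slices, and a barrier potential makes the ratio constant. Among deterministic, never empty algorithms, the best envy ratio is $\Theta(n)$.

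We have not optimized the constants. The best proportionality ratio that holds for all $n$ is at most $8$, and it is at least $2\ln2$ by the lower bound of \cite{fpv} for uniform valuations. Its exact value remains open. The proof of Theorem~\ref{thm:envy} relies on the envied piece staying fixed, so it does not answer the question of \cite{lll} about envy when two or more players may be recalled.

\begin{thebibliography}{9}

\bibitem{bss}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
\newblock Twice-Ramanujan sparsifiers.
\newblock {\em SIAM Journal on Computing}, 41(6):1704--1721, 2012.

\bibitem{fink}
A.~M. Fink.
\newblock A note on the fair division problem.
\newblock {\em Mathematics Magazine}, 37(5):341--342, 1964.

\bibitem{fpv}
E.~Friedman, C.-A. Psomas, and S.~Vardi.
\newblock Dynamic fair division with minimal disruptions.
\newblock In {\em 16th ACM Conference on Economics and Computation (EC'15)}, pages 697--713, 2015.

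\bibitem{immp}
S.~Im, B.~Moseley, K.~Munagala, and K.~Pruhs.
\newblock Dynamic weighted fairness with minimal disruptions.
\newblock arXiv:2001.06841, 2020.

\bibitem{lll}
B.~Li, W.~Li, and Y.~Li.
\newblock Dynamic fair division problem with general valuations.
\newblock In {\em 27th International Joint Conference on Artificial Intelligence (IJCAI'18)}, pages 375--381, 2018. arXiv:1802.05294.

\bibitem{nt}
T.~Y. Neoh and N.~Teh.
\newblock Closing gaps in online fair division.
\newblock arXiv:2609.05310, 2026.

\bibitem{steinhaus}
H.~Steinhaus.
\newblock The problem of fair division.
\newblock {\em Econometrica}, 16:101--104, 1948.

\bibitem{vpf}
S.~Vardi, A.~Psomas, and E.~Friedman.
\newblock Dynamic fair resource division.
\newblock {\em Mathematics of Operations Research}, 47(2):945--968, 2022.

\bibitem{walsh}
T.~Walsh.
\newblock Online cake cutting.
\newblock In {\em Algorithmic Decision Theory}, pages 292--305, 2011.

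\end{thebibliography}

\end{document}
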